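# Sharp thresholds for continuous Pareto responses in multiobjective bilevel optimization with a convex lower level

Claude

*Autonomous unpublished manuscript*

**Abstract** We study multiobjective bilevel problems with $n$ upper-level variables, $m$ lower-level variables and $q$ lower-level objectives. The lower-level problem is convex, has locally Lipschitz data and bounded feasible sets, and satisfies Slater's condition. Strict convexity is not assumed. We determine when, for almost every linear perturbation of its objectives, the follower can choose a Pareto solution that depends continuously on the leader's decision. For $C^\infty$ data and for semialgebraic data, this is guaranteed if and only if $q\ge n+1$. For locally Lipschitz data it is guaranteed if and only if $q\ge n+m$, and the larger threshold is already needed for $C^{1,1}$ data. Below the thresholds we obtain optimal bounds on the Hausdorff dimension of the set of discontinuities. In the same almost-everywhere sense, $q\ge n+m$ is the exact threshold for lower semicontinuity of the Pareto solution map, and $q\ge m+1$ is the exact threshold for approximating all proper Pareto pairs from an arbitrary dense set of leader decisions.

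**Keywords** Multiobjective bilevel optimization · Continuous selection · Pareto solution map · Linear perturbation · Hausdorff dimension

**Mathematics Subject Classifications** 49J53 · 54C65 · 90C29 · 90C31

## 1 Introduction

In a *multiobjective optimization problem* several criteria are minimized at once, and the answer is a set of compromises, the Pareto solutions. In a *bilevel problem* a leader chooses $x$, and a follower reacts by solving a problem that depends on $x$. Models combining both features were studied by Bonnel and Morgan (2006) through penalization and by Eichfelder (2010) through scalarization and discretization. Chuong (2020) studied optimality conditions for the nonsmooth model

$$V\text{-}\min_{x,y}\{(F_1(x,y),\dots,F_p(x,y))\mid y\in S(x),\ G_k(x)\le0,\ k=1,\dots,l\},\tag{P}$$

where $S(x)$ is the set of weak Pareto solutions of

$$V\text{-}\min_y\{f(x,y):=(f_1(x,y),\dots,f_q(x,y))\mid y\in C_x\},\tag{P$_x$}$$

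and $C_x:=\{y\in\mathbb R^m\mid g_t(x,y)\le0,\ t=1,\dots,r\}$. We keep his lower-level assumptions and add boundedness. Throughout the paper, $n,m,q\ge1$ and the following holds.

**(H)** The set $X\subset\mathbb R^n$ is nonempty and open. The functions $f_j,g_t:X\times\mathbb R^m\to\mathbb R$, called the *data*, are locally Lipschitz and convex in $y$. For each $x\in X$, the set $C_x$ is bounded, and some $\hat y$ satisfies $g_t(x,\hat y)<0$ for all $t$.

A basic difficulty of bilevel programming is that the follower's reaction can jump when $x$ moves. This obstructs the implicit function approach and the existence of pessimistic solutions (Dempe 2002). A follower with several objectives has freedom in choosing a compromise, and we ask whether this freedom can remove the jumps. Since the objectives could all coincide, some general position is needed. For $A\in\mathbb R^{q\times m}$ with rows $a_1,\dots,a_q$, we put

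$$f^A(x,y):=f(x,y)+Ay.$$

This perturbation adds no curvature, does not depend on $x$, and leaves the constraints unchanged.

**Definition 1.1** Let $x\in X$ and $y\in C_x$.

(i) We write $y\in S_A(x)$ (*weak Pareto*) if no $z\in C_x$ satisfies $f_j^A(x,z)<f_j^A(x,y)$ for all $j$. We write $y\in E_A(x)$ (*Pareto*) if $z\in C_x$ and $f^A(x,z)\le f^A(x,y)$ imply $f^A(x,z)=f^A(x,y)$. If they imply $z=y$, then $y$ is *strict*.

(ii) For $\alpha\in\mathbb R^q_{++}:=(0,\infty)^q$, let $M_A(x,\alpha)$ be the set of minimizers of $\langle\alpha,f^A(x,\cdot)\rangle$ on $C_x$. Its elements are called *proper* Pareto solutions (cf. Geoffrion 1968). The same adjectives are applied to the pair $(x,y)$.

(iii) A *response* is a map $y(\cdot):X\to\mathbb R^m$ with $y(x)\in E_A(x)$ for all $x\in X$.

As an illustration, the minimizer of $(x+a)y$ over $[-1,1]$ jumps at $x=-a$, whatever $a$ is. With two objectives $(x+a_1)y$ and $(x+a_2)y$, where $a_1\ne a_2$, all of $[-1,1]$ is Pareto optimal for $x$ strictly between $-a_1$ and $-a_2$. The follower can then pass continuously from $1$ to $-1$.

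We determine the exact extent of this phenomenon. Each property in the following table holds for every problem of the given class satisfying (H), and almost every $A$, if and only if the stated inequality holds.

| Property | Class of data | Threshold |
|---|---|---|
| A continuous response exists | $C^\infty$, or semialgebraic | $q\ge n+1$ |
| A continuous response exists | locally Lipschitz, or $C^{1,1}$ | $q\ge n+m$ |
| $E_A$ is lower semicontinuous on $X$ | locally Lipschitz, or affine in $y$ | $q\ge n+m$ |

Below the thresholds, and for almost every $A$, some response is continuous outside a set of Hausdorff dimension at most $n-q$ in the first row, and at most $n-\kappa$ in the second, where

$$\kappa:=\max\{1,\ q-m+1\}.$$

Both bounds are attained. Thus, for smooth or semialgebraic data, each objective raises the guaranteed codimension of the jumps by one, however large $m$ is. For general nonsmooth data, the first $m-1$ additional objectives can give no gain at all.

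Earlier results do not seem to reach this question. The selection theorem of Michael (1956) requires convex values and lower semicontinuity, and $E_A$ need have neither. The classical criterion for lower semicontinuity of Pareto solutions assumes that the objective map is one-to-one (Sawaragi et al. 1985). For scalar followers, continuity is usually obtained from second-order conditions (Ralph and Dempe 1995), or by a regularization that changes the solutions; see Solla and Royset (2026). Generic results typically leave out hypersurfaces of parameters. Closed-valued semialgebraic maps are continuous outside a set of dimension at most $n-1$ (Daniilidis and Pang 2011). Jiang et al. (2026) show that perturbation secures the usual lower-level regularity conditions at almost every $x$, but not at every $x$. Linear perturbations of a single strongly convex multiobjective problem were studied by Hamada and Ichiki (2021).

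Our responses are minimizers of explicit convex scalarizations, and the work lies in proving uniqueness at all parameters simultaneously. For Lipschitz data we prove a quantitative vector version of the theorem of Ewald et al. (1970) on directions of segments in convex surfaces. We borrow their idea of covering by the regions of Macbeath (1952), and obtain Hölder estimates by a Borel–Cantelli argument in the manner of Hunt and Kaloshin (1999). For smooth data we apply Sard's theorem to a system containing second derivatives, whose rank drops because convexity annihilates certain third derivatives.

Section 2 collects the tools. Section 3 proves the lower-level results and their sharpness. Section 4 gives consequences for optimistic and pessimistic bilevel problems.

## 2 Preliminaries and auxiliary results

We write $\mathbb B_R$ for the closed Euclidean ball of radius $R$ about the origin, $\mathcal H^s$ for Hausdorff measure, and $\dim$ for Hausdorff dimension. A negative bound on the dimension means that the set is empty. The symbols $\nabla$ and $\nabla^2$ denote derivatives in $y$. The letter $c$ denotes positive constants that may change from line to line. A map on $X$ is *continuous outside* $Z$ if it is continuous at each point of $X\setminus Z$. The map $E_A$ is *lower semicontinuous* at $\bar x$ if $\operatorname{dist}(\bar y,E_A(x))\to0$ as $x\to\bar x$, for every $\bar y\in E_A(\bar x)$.

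The first two lemmas are standard.

**Lemma 2.1** *The map $x\mapsto C_x$ is locally bounded and locally Lipschitz in the Hausdorff distance. If $V\subset X$ is open, $\psi$ is continuous on $V\times\mathbb R^m$, and $y(x)$ minimizes $\psi(x,\cdot)$ on $C_x$ for $x\in V$, then $y(\cdot)$ is continuous at each point where the minimizer is unique.*

*Proof* Put $g:=\max_tg_t$. Fix $\bar x$, a point $\hat y$ with $g(\bar x,\hat y)<0$, and a sphere about $\hat y$ that strictly encloses $C_{\bar x}$. For $x$ near $\bar x$ we have $g(x,\hat y)\le-\delta<0$ and $g(x,\cdot)>0$ on the sphere. By convexity, the sphere encloses $C_x$. If $x,x'$ are near $\bar x$ and $y\in C_x$, then $g(x',y)\le L\|x-x'\|$ for a fixed $L$. Hence $(1-\theta)y+\theta\hat y\in C_{x'}$ for $\theta:=\min\{1,L\|x-x'\|/\delta\}$. This proves the first assertion. The second follows from Berge's maximum theorem. □

**Lemma 2.2** *Fix $x$, $A$, $w\in\mathbb R^q_{++}$ and $\tau>0$. The minimizers of*

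$$U(y):=\sum_{j=1}^qw_j\exp(\tau f_j^A(x,y))$$

*on $C_x$ form a nonempty convex set on which $f^A(x,\cdot)$ is constant. A point $y\in C_x$ is a minimizer if and only if $y\in M_A(x,\beta)$, where $\beta_j:=w_j\exp(\tau f_j^A(x,y))$.*

*Proof* The function $\Theta(s):=\sum_jw_je^{\tau s_j}$ is strictly convex and increasing in each variable. So $U$ is convex, and two minimizers with different objective vectors would have a better midpoint. For $y,z\in C_x$ put $s:=f^A(x,y)$ and $s':=f^A(x,z)$. The inequality $U(z)\ge U(y)+\tau\langle\beta,s'-s\rangle$ gives sufficiency. Necessity follows from

$$U(y+\theta(z-y))\le\Theta(s+\theta(s'-s))=U(y)+\theta\tau\langle\beta,s'-s\rangle+o(\theta)\quad(\theta\downarrow0).\qquad\square$$

**Lemma 2.3** (See Federer 1969, 2.10.25 and 3.4.3)

(i) *If $Z\subset\mathbb R^k\times\mathbb R^N$ and $\dim Z\le s$, then $\dim\{z\mid(z,b)\in Z\}\le s-N$ for almost every $b\in\mathbb R^N$.*

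(ii) *If a $C^\infty$ map $\pi$ from a manifold to a Euclidean space has rank at most $s$ at each point of a set $Z$, then $\dim\pi(Z)\le s$.*

**Lemma 2.4** *Let $Q\subset\mathbb R^n$ be a compact cube, $\mathcal A\subset\mathbb R^{q\times m}$ a closed ball, and $Z_A\subset Q$ for $A\in\mathcal A$. Suppose that, for every subcube of sufficiently small diameter $\varepsilon$, the matrices $A$ for which $Z_A$ meets this subcube lie in a set of measure at most $c\varepsilon^\sigma$. Then, for almost every $A\in\mathcal A$, we have $\mathcal H^{n-\sigma}(Z_A)<\infty$ if $\sigma\le n$, and $Z_A=\emptyset$ if $\sigma>n$.*

*Proof* Divide $Q$ into dyadic subcubes of diameter $\varepsilon$, and let $\nu_\varepsilon(A)$ count those whose exceptional set contains $A$. Then $\int_{\mathcal A}\varepsilon^{n-\sigma}\nu_\varepsilon\le c$. By Fatou's lemma, $\liminf_{\varepsilon\to0}\varepsilon^{n-\sigma}\nu_\varepsilon(A)<\infty$ almost everywhere. Both conclusions follow. □

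The next estimate bounds the chance that all objectives are nearly constant along some segment.

**Lemma 2.5** *Let $R,L\ge1$, and let $\mathcal A\subset\mathbb R^{q\times m}$ be a closed ball. Let $\varphi_1,\dots,\varphi_q:\mathbb R^m\to\mathbb R$ be convex, and $L$-Lipschitz on $\mathbb B_{R+1}$. For $0<\varepsilon\le\eta\le1$, consider the matrices $A\in\mathcal A$ for which there are $y\in\mathbb B_R$ and $v$ with $\eta\le\|v\|\le1$ such that*

$$|\varphi_j(y\pm v)-\varphi_j(y)\pm\langle a_j,v\rangle|\le\varepsilon\quad\text{for all }j\text{ and both signs}.\tag{2.1}$$

*They form a set of measure at most $c\,\varepsilon^{q+1-m}\eta^{-q-1}$, where $c$ depends only on $m,q,R,L,\mathcal A$.*

*Proof* For $y\in\mathbb B_R$ put

$$W(y):=\{u\in\mathbb B_1\mid\varphi_j(y+u)+\varphi_j(y-u)-2\varphi_j(y)\le2\varepsilon,\ j=1,\dots,q\}.$$

This set is convex, symmetric, and contains $\mathbb B_{\varepsilon/L}$. Choose a maximal family $y_1,\dots,y_N\in\mathbb B_R$ for which the sets $y_i+\frac12W(y_i)$ are disjoint. These sets lie in $\mathbb B_{R+1}$, so

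$$\sum_i\operatorname{vol}W(y_i)\le c.\tag{2.2}$$

Fix $\xi_{ij}\in\partial\varphi_j(y_i)$, and note that $\|\xi_{ij}\|\le L$. We claim that (2.1) implies, for some $i$,

$$v\in12W(y_i),\qquad|\langle a_j+\xi_{ij},v\rangle|\le11\varepsilon,\quad j=1,\dots,q.\tag{2.3}$$

Indeed, $v\in W(y)$. By maximality there are $i$, $b\in W(y)$ and $b'\in W(y_i)$ with $z:=y+b/2=y_i+b'/2$. Fix $j$ and write $\varphi:=\varphi_j$. Let $\ell$ be an affine function supporting $\varphi$ at $y$, with slope $\xi$. Let $\ell'$ be the one at $y_i$ with slope $\xi_{ij}$. Both lie below $\varphi$, and

$$\varphi-\ell\le2\varepsilon\ \text{ on }y+W(y),\qquad\varphi-\ell'\le2\varepsilon\ \text{ on }y_i+W(y_i).$$

Thus $|\ell'(z)-\ell(z)|\le2\varepsilon$. Since $z\pm v/2\in y+W(y)$, we also have $(\ell'-\ell)(z\pm v/2)\le2\varepsilon$. Hence $|\langle\xi_{ij}-\xi,v\rangle|\le8\varepsilon$. Together with $0\le\varphi(y+v)-\varphi(y)-\langle\xi,v\rangle\le2\varepsilon$ and (2.1), this gives the inequalities in (2.3).

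Next, the values of $\varphi-\ell'$ at the two points $z\pm v/2$ add up to at most $8\varepsilon$. We have

$$y_i\pm v/3=\tfrac23(z\pm v/2)+\tfrac13(y_i-b'),$$

so its values at $y_i\pm v/3$ add up to at most $20\varepsilon/3$. By convexity, those at $y_i\pm v/12$ add up to at most $5\varepsilon/3$. This proves (2.3).

Now consider the tube $T:=\{\theta v\mid\frac12\le\theta\le1\}+\mathbb B_{\varepsilon/(4L)}$, whose volume is at least $c\eta\varepsilon^{m-1}$. By (2.3), for a suitable constant $c_1$ it lies in

$$T_i(A):=\{u\in13W(y_i)\mid\|u\|\ge\eta/4,\ |\langle a_j+\xi_{ij},u\rangle|\le c_1\varepsilon\text{ for all }j\}.$$

For fixed $i$ and $u$, the condition $u\in T_i(A)$ confines each row $a_j$ to a slab of width at most $c\varepsilon/\eta$. Fubini's theorem and (2.2) give

$$\int_{\mathcal A}\sum_i\operatorname{vol}T_i(A)\,dA\le c(\varepsilon/\eta)^q.$$

The integrand is at least $c\eta\varepsilon^{m-1}$ on the set in question. Markov's inequality completes the proof. □

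## 3 Responses of the lower-level multiobjective problem

We begin with locally Lipschitz data. Put

$$N_A:=\{x\in X\mid f^A(x,\cdot)\text{ is constant on some nondegenerate segment in }C_x\}.$$

If $x\notin N_A$, the minimizer in Lemma 2.2 is unique. Moreover, every $y\in E_A(x)$ is then strict. Indeed, if $z\in C_x$ and $f^A(x,z)\le f^A(x,y)$, convexity and Pareto optimality make $f^A(x,\cdot)$ constant on $[y,z]$.

**Proposition 3.1** *Every strict Pareto pair $(\bar x,\bar y)$ lies on a response that is continuous at $\bar x$, is continuous outside $N_A$, and takes proper values for $x\ne\bar x$.*

*Proof* Put $\bar s:=f^A(\bar x,\bar y)$ and $y(\bar x):=\bar y$. For $x\ne\bar x$, let $y(x)$ minimize

$$\sum_j\exp\frac{f_j^A(x,y)-\bar s_j}{\|x-\bar x\|}$$

over $y\in C_x$. By Lemmas 2.1 and 2.2, only continuity at $\bar x$ remains to be shown. Choose $z_x\in C_x$ with $z_x\to\bar y$ as $x\to\bar x$. Comparing $y(x)$ with $z_x$ gives

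$$\max_j\big(f_j^A(x,y(x))-\bar s_j\big)\le\max_j\big(f_j^A(x,z_x)-\bar s_j\big)+\|x-\bar x\|\ln q,$$

and the right side tends to zero. So every cluster point $z$ of the locally bounded map $y(\cdot)$ at $\bar x$ satisfies $z\in C_{\bar x}$ and $f^A(\bar x,z)\le\bar s$. Strictness yields $z=\bar y$. □

**Theorem 3.2** *Under (H), the following hold for almost every $A$.*

(i) *The set $N_A$ is empty if $q\ge n+m$, and has $\sigma$-finite $\mathcal H^{n+m-q-1}$-measure otherwise. Every Pareto pair $(\bar x,\bar y)$ with $\bar x\notin N_A$ lies on a response that is continuous outside $N_A$. In particular, $E_A$ is lower semicontinuous outside $N_A$.*

(ii) *Some response is continuous outside a set of dimension at most $n-\kappa$.*

(iii) *If $q\ge n+m$, every proper Pareto pair lies on a response that is locally Hölder continuous on $X$ with every positive exponent less than*

$$\frac12\Big(1-\frac{n+m}{q+1}\Big).$$

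*Proof* By countable exhaustion, we may restrict the estimates to a compact cube $Q\subset X$ and a closed ball $\mathcal A$ of matrices. Choose $R,L\ge1$ such that $C_x\subset\mathbb B_R$ for $x\in Q$ and all $f_j$ are $L$-Lipschitz on $Q\times\mathbb B_{R+1}$. Put

$$\omega_A(x,y,v):=\max_{j,\pm}|f_j^A(x,y\pm v)-f_j^A(x,y)|.$$

Let $Q'$ be a subcube with center $x_0$ and diameter at most $\varepsilon$, where $(1+2L)\varepsilon\le\eta\le1$. Apply Lemma 2.5 to $f_j(x_0,\cdot)$, with $(1+2L)\varepsilon$ in place of $\varepsilon$. We obtain

$$\operatorname{meas}\{A\in\mathcal A\mid\omega_A(x,y,v)\le\varepsilon\text{ for some }x\in Q',\ y\in\mathbb B_R,\ \eta\le\|v\|\le1\}\le c\,\frac{\varepsilon^{q+1-m}}{\eta^{q+1}}.\tag{3.1}$$

(i) The set $N_A\cap Q$ is covered by the sets

$$\{x\in Q\mid\omega_A(x,y,v)=0\text{ for some }y\in\mathbb B_R,\ \|v\|=\eta\},\qquad\eta=1,\tfrac12,\tfrac13,\dots$$

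By (3.1), Lemma 2.4 applies to each of them with $\sigma=q+1-m$. The remaining assertions follow from Proposition 3.1.

(ii) For $q\ge m$, minimize $\sum_j\exp f_j^A(x,\cdot)$ on $C_x$ and use (i). For $q<m$, let $y(x)$ minimize $\sum_jf_j^A(x,\cdot)$ on $C_x$. By Lemma 2.1, it suffices to prove uniqueness outside a set of dimension at most $n-1$. Put $u:=\sum_ja_j$ and

$$h(x,u):=\min_{y\in C_x}\Big(\sum_jf_j(x,y)+\langle u,y\rangle\Big).$$

This function is concave and $R$-Lipschitz in $u$. For bounded $u$ it is Lipschitz in $x\in Q$, with some constant $L'$. For a coordinate vector $e_i$ and $t>0$, put

$$\Delta_t(x,u):=2h(x,u)-h(x,u+te_i)-h(x,u-te_i)\ge0.$$

Suppose that two minimizers at some $x\in Q'$ have $i$th coordinates differing by at least $\eta$. Then $\Delta_t(x,u)\ge\eta t$. For $t:=8L'\varepsilon/\eta$ this gives $\Delta_t(x_0,u)\ge\eta t/2$. The integral of $\Delta_t(x_0,\cdot)$ over any segment parallel to $e_i$ telescopes and is at most $2Rt^2$. Hence the corresponding matrices $A\in\mathcal A$ lie in a set of measure at most $c\varepsilon/\eta^2$. Now apply Lemma 2.4 with $\sigma=1$, for each $i$ and $\eta=1,\frac12,\frac13,\dots$

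(iii) Fix a rational $\gamma>(q+1)/(q+1-n-m)$, and take $\eta=2^{-k}$ and $\varepsilon=\eta^\gamma$ with $k$ large. Summing (3.1) over $O(\varepsilon^{-n})$ subcubes gives the bound $c\eta^{\gamma(q+1-n-m)-(q+1)}$, which is summable in $k$. By the Borel–Cantelli lemma, for almost every $A$ there is $c>0$ such that

$$\omega_A(x,y,v)\ge c\|v\|^\gamma\qquad(x\in Q,\ y\in\mathbb B_R,\ \|v\|\le1).\tag{3.2}$$

Let $\bar y\in M_A(\bar x,\alpha)$, and put $U(x,y):=\sum_j\alpha_j\exp(f_j^A(x,y)-f_j^A(\bar x,\bar y))$. By (i) and Lemma 2.2, $U(x,\cdot)$ has a unique minimizer $y(x)$ on $C_x$, and $y(\bar x)=\bar y$.

For bounded $s,t$ with $s+t\ge0$ we have $e^s+e^t-2\ge c(s^2+t^2)$. Apply this to the increments $f_j^A(x,y\pm v)-f_j^A(x,y)$, whose sum is nonnegative by convexity. Then (3.2) gives

$$U(x,y+v)+U(x,y-v)-2U(x,y)\ge c\|v\|^{2\gamma}.$$

For $z\in C_x$ take $v:=(z-y(x))/(2R)$ and $y:=y(x)+v$. Since $U(x,\cdot)$ is nondecreasing along the segment from $y(x)$ to $z$, we get

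$$U(x,z)-U(x,y(x))\ge c\|z-y(x)\|^{2\gamma}.$$

Finally, let $x'\in Q$, and let $z$ be the point of $C_x$ nearest to $y(x')$. By Lemma 2.1, both $\|z-y(x')\|$ and the left side are at most $c\|x-x'\|$. Thus $\|y(x)-y(x')\|\le c\|x-x'\|^{1/(2\gamma)}$. □

For fewer objectives, $N_A$ need not be empty. We then use only weights close to a well-chosen one. This requires the *closure* of the set of bad weights to be small, and here the regularity of the data enters. When we speak of semialgebraic data, $X$ is semialgebraic as well.

**Proposition 3.3** *Assume (H), and let the data be $C^\infty$ or semialgebraic. Then the set*

$$\mathcal B:=\{(x,\alpha,A)\mid f^A(x,\cdot)\text{ is not injective on }M_A(x,\alpha)\}$$

*lies in a relatively closed subset $\mathcal K$ of $X\times\mathbb R^q_{++}\times\mathbb R^{q\times m}$ with $\dim\mathcal K\le n+qm$.*

*Proof* Note first that each $f_j(x,\cdot)$ is affine on $M_A(x,\alpha)$, because a positive combination of these convex functions is affine there.

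*Semialgebraic data.* We use the standard properties of semialgebraic dimension (Bochnak et al. 1998). The set $\mathcal B$ is semialgebraic, and its closure has the same dimension. It therefore suffices to show that its fiber over each $(x,\alpha)$ has dimension at most $qm-q$.

Use the linear coordinates $(u,a_2,\dots,a_q)$ for $A$, where $u:=\sum_j\alpha_ja_j$. The set $M(u):=M_A(x,\alpha)$ depends only on $u$. We have $\langle u-u',y-y'\rangle\le0$ for $y\in M(u)$ and $y'\in M(u')$. So $(u,y)\mapsto y-u$ is injective on the graph of $M$, and this graph has dimension at most $m$. Consequently,

$$\dim\{u\mid\dim M(u)=k\}\le m-k.$$

Fix such a $u$ with $k\ge1$. Noninjectivity gives a unit vector $d$ parallel to $M(u)$ along which $f_2^A,\dots,f_q^A$ have slope zero on $M(u)$. The vector $d$ ranges over a sphere of dimension $k-1$. Each $d$ imposes $q-1$ independent affine conditions on $(a_2,\dots,a_q)$. The fiber therefore has dimension at most

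$$(m-k)+(k-1)+(q-1)m-(q-1)=qm-q.$$

*Smooth data.* Let $\mathcal K$ consist of the triples $(x,\alpha,A)$ for which there are $y\in C_x$, $\lambda\in\mathbb R^r_+$ and a unit vector $d$ satisfying, at $(x,y)$ and for all $j,t$,

$$\sum_j\alpha_j\nabla f_j^A+\sum_t\lambda_t\nabla g_t=0,\qquad\lambda_tg_t=0,\tag{3.3}$$

$$\langle\nabla f_j^A,d\rangle=0,\quad\nabla^2f_j\,d=0,\quad\lambda_t\langle\nabla g_t,d\rangle=0,\quad\lambda_t\nabla^2g_t\,d=0.\tag{3.4}$$

Slater's condition makes the multipliers locally bounded (cf. Chuong 2020, Proposition 3.4). Hence $\mathcal K$ is relatively closed.

If $(x,\alpha,A)\in\mathcal B$, then $f^A(x,\cdot)$ is constant on a nondegenerate segment of minimizers. A multiplier $\lambda$ at its midpoint is a multiplier at every minimizer, so each $\lambda_tg_t$ vanishes on the segment. Differentiating twice along the segment gives (3.4), since the Hessians are positive semidefinite. Thus $\mathcal B\subset\mathcal K$.

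By Carathéodory's theorem for cones, we may shrink the support $I$ of $\lambda$ until the vectors $\nabla g_t$, $t\in I$, are linearly independent. Conditions (3.3) and (3.4) are preserved. Put

$$H:=\sum_j\alpha_j\nabla^2f_j+\sum_{t\in I}\lambda_t\nabla^2g_t,\qquad T:=\{\nabla g_t\mid t\in I\}^\perp,\qquad N:=T\cap\ker H.$$

Then $d\in N$, and $N$ lies in the kernel of each Hessian occurring in $H$. Let $Z_{I,k}$ be the set of all such tuples $z=(x,\alpha,A,y,\lambda_I,d)$ with $\dim N=k$. It remains to bound the dimension of $\pi(Z_{I,k})$, where $\pi(z):=(x,\alpha,A)$.

Fix $\bar z\in Z_{I,k}$, and let $b_1,\dots,b_{m-|I|-k}$ be a basis of a complement of $N$ in $T$ at $\bar z$. Every point of $Z_{I,k}$ satisfies the three groups of equations

$$\begin{aligned}
&\text{(a)}\quad g_t=0\ \ (t\in I);\\
&\text{(b)}\quad\langle\nabla g_t,d\rangle=0\ \ (t\in I),\qquad\langle b_i,Hd\rangle=0\ \ (\text{all }i),\qquad\|d\|^2=1;\\
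&\text{(c)}\quad\sum_j\alpha_j\nabla f_j^A+\sum_{t\in I}\lambda_t\nabla g_t=0,\qquad\langle\nabla f_j^A,d\rangle=0\ \ (j=2,\dots,q).
\end{aligned}$$

We claim that these $2m+|I|+q-k$ equations have independent differentials at $\bar z$. Group (a) involves neither $d$ nor $A$, and group (b) does not involve $A$. So it suffices to check that (a) has full rank in $y$, (b) in $d$, and (c) in $A$.

For (a), this is the choice of $I$. For (b), suppose that

$$\sum_{t\in I}\mu_t\nabla g_t+Hb+\theta d=0,\qquad b\in\operatorname{span}\{b_i\}.$$

Taking the inner product with $d$ gives $\theta=0$. Taking it with $b$ gives $\langle b,Hb\rangle=0$, so $b\in N$ and $b=0$. Then $\mu=0$. For (c), the rows $a_2,\dots,a_q$ adjust the last $q-1$ equations freely, and $a_1$ then adjusts the first $m$.

Near $\bar z$, the equations therefore define a $C^\infty$ manifold $\mathcal M$ of dimension

$$(n+q+qm+2m+|I|)-(2m+|I|+q-k)=n+qm+k.$$

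Now let $z\in Z_{I,k}\cap\mathcal M$, and let $e$ belong to the space $N$ at $z$. We show that the variation of $y$ in the direction $e$, with all other variables fixed, is tangent to $\mathcal M$. This is immediate from $e\in N$ for all equations except $\langle b_i,Hd\rangle=0$.

For those equations we use convexity once more. If $\psi$ is smooth and convex and $\nabla^2\psi(y)u=0$, then the nonnegative function $y'\mapsto\langle u,\nabla^2\psi(y')u\rangle$ has a minimum at $y$. Hence $\nabla^3\psi(y)[\,\cdot\,,u,u]=0$. By polarization on $\ker\nabla^2\psi(y)$,

$$\nabla^3\psi(y)[b_i,d,e]=0\quad\text{whenever }d,e\in\ker\nabla^2\psi(y).$$

Applying this to each $f_j(x,\cdot)$ and each $g_t(x,\cdot)$, $t\in I$, proves the tangency.

These variations form a $k$-dimensional subspace annihilated by $D\pi$. So $\pi|_{\mathcal M}$ has rank at most $n+qm$ on $Z_{I,k}\cap\mathcal M$. Countably many such manifolds cover $Z_{I,k}$, and Lemma 2.3(ii) completes the proof. □

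**Theorem 3.4** *Assume (H), and let the data be $C^\infty$ or semialgebraic. For almost every $A$ there is a relatively closed set $K\subset X\times\mathbb R^q_{++}$, with $\dim K\le n$, that has the following property. If $(\bar x,\bar\alpha)\notin K$ and $\bar y\in M_A(\bar x,\bar\alpha)$, then $(\bar x,\bar y)$ lies on a response with proper values that is continuous outside a relatively closed set of dimension at most $n-q$.*

*In particular, if $q\ge n+1$, then for almost every $A$ there is a response that is continuous on all of $X$.*

*Proof* Put $K:=\{(x,\alpha)\mid(x,\alpha,A)\in\mathcal K\}$. By Lemma 2.3(i), $\dim K\le n$ for almost every $A$. Fix such an $A$. The complement of $K$ is then open and dense.

Given $(\bar x,\bar\alpha)\notin K$, choose closed balls $V\subset X$ about $\bar x$ and $V'\subset\mathbb R^q_{++}$ about $\bar\alpha$ with $(V\times V')\cap K=\emptyset$. By Lemma 2.3(i) again, there is $\alpha^*\in V'$ such that the relatively closed set

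$$D:=\{x\in X\mid(x,\alpha^*)\in K\}$$

has dimension at most $n-q$. Choose a continuous map $\alpha(\cdot):X\to V'$ that equals $\bar\alpha$ at $\bar x$ and $\alpha^*$ outside $V$. Then $(x,\alpha(x))\notin K$ for $x\notin D$.

Let $\delta(x)$ be the minimum of $1$ and the distance, in the maximum norm, from $(x,\ln\alpha(x))$ to $\{(x',\ln\alpha')\mid(x',\alpha')\in K\}$. Logarithms are taken componentwise. Put $\bar s:=f^A(\bar x,\bar y)$ and

$$\tau(x):=\frac{\delta(x)}{1+\max_j\max_{y\in C_x}|f_j^A(x,y)-\bar s_j|}.$$

This function is continuous, and positive on $X\setminus D$. For $x\notin D$ consider the convex problem

$$\min_{y\in C_x}\ \sum_j\alpha_j(x)\exp\big(\tau(x)(f_j^A(x,y)-\bar s_j)\big).\tag{3.5}$$

By Lemma 2.2, its minimizers have the same objective vector and belong to one set $M_A(x,\beta)$, where $|\ln\beta_j-\ln\alpha_j(x)|<\delta(x)$ for all $j$. Thus $(x,\beta)\notin K$, so $f^A(x,\cdot)$ is injective on $M_A(x,\beta)$. Hence (3.5) has a unique solution $y(x)$.

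By Lemma 2.1, $y(\cdot)$ is continuous on the open set $X\setminus D$. By Lemma 2.2, $y(\bar x)=\bar y$. For $x\in D$, choose any $y(x)\in M_A(x,\alpha^*)$. □

**Remark 3.5** Let the data be $C^\infty$, let $q>n$, and let $X_0$ be open with compact closure in $X$. On $X_0$ one can use the constant weight $\alpha^*$ and a small constant $\tau$ in (3.5). With $\beta$ as above, the Hessian of the Lagrangian of (3.5), divided by $\tau$, has the form

$$\sum_j\beta_j\nabla^2f_j+\tau\sum_j\beta_j\nabla f_j^A(\nabla f_j^A)^\top+\sum_t\lambda_t\nabla^2g_t.$$

Since (3.4) has no unit solution $d$, the strong second-order sufficient condition holds at every $x\in X_0$ and for every multiplier. If the constraints also satisfy the constant rank condition, this response is piecewise $C^1$ on $X_0$ by Ralph and Dempe (1995). This covers linear objectives, with coefficients smooth in $x$, over a fixed polytope satisfying (H).

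We now show that the thresholds and dimension bounds cannot be improved. The first two examples exclude even continuous selections of the larger map $S_A$. Boxes are described by affine inequalities.

**Example 3.6** (Sharpness of Theorem 3.4) Let $q\le n$, $X=\mathbb R^n$, $C_x=[-1,1]^m$ and $f_j(x,y)=x_jy_1$. Let $A$ be arbitrary. If all the numbers $x_j+a_{j1}$ are positive, every weak Pareto solution has $y_1=-1$. If all are negative, it has $y_1=1$. So every selection of $S_A$ is discontinuous at each point of the $(n-q)$-dimensional affine subspace $\{x\mid x_j=-a_{j1},\ j=1,\dots,q\}$.

**Example 3.7** (Sharpness of Theorem 3.2(ii)) Let $q<n+m$. We construct $C^{1,1}$ data such that, for all small $A$, every selection of $S_A$ is discontinuous on a set of positive $\mathcal H^{n-\kappa}$-measure.

Enumerate the rationals as $\rho_1,\rho_2,\dots$, and let $h$ be the convex conjugate of

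$$\chi(s):=\tfrac12s^2+\sum_{i\ge1}2^{-i}(|s-\rho_i|-|\rho_i|).$$

Then $h'=(\partial\chi)^{-1}$ is nondecreasing and $1$-Lipschitz, and $|h'(s)-s|\le1$. It takes each rational value on a nondegenerate interval. Write $\sigma(y):=(h'(y_1),\dots,h'(y_m))$.

*For every continuous curve $y(\cdot)$, the map $\sigma\circ y$ is constant on some subinterval.* Indeed, if $h'\circ y_1$ is not constant, choose a rational $\rho$ strictly between two of its values. By the intermediate value theorem, $y_1$ enters the interior of $(h')^{-1}(\rho)$, and so stays there on a subinterval. Repeat this inside that subinterval for $y_2,\dots,y_m$.

Put $k:=\min\{m,q\}$, so that $q-k=\kappa-1\le n-1$. Let $b_j:=e_j$ for $j<m$ and $b_m:=0$. Take $X=(-1,1)^n$, $C_x=[-5,5]^m$ and

$$f_j(x,y):=\sum_{i=1}^mh(y_i)-\langle c_j(x),y\rangle,\qquad c_j(x):=\begin{cases}b_j+x_ne_m,&j\le k,\\(x_{j-k}+x_n)e_m,&j>k.\end{cases}$$

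For small $A$, moving inward from a facet of the box improves all objectives. So every $y\in S_A(x)$ is an interior point, and the multiplier rule gives

$$\sigma(y)\in\operatorname{conv}\{c_j(x)-a_j\mid j=1,\dots,q\}.\tag{3.6}$$

The projections of $b_1,\dots,b_m$ to the first $m-1$ coordinates are affinely independent. Hence there is an affine function $\ell(u)=u_m+\ell_0(u_1,\dots,u_{m-1})$, with $\ell_0\to0$ as $A\to0$, such that $\ell(b_j-a_j)=0$ for $j\le k$.

Set $x_{j-k}:=-\ell(-a_j)$ for $j>k$, fix $x_\kappa,\dots,x_{n-1}$ arbitrarily, and let $x_n$ vary. Along this segment, $\ell(c_j(x)-a_j)=x_n$ for all $j$. By (3.6), every selection satisfies $\ell(\sigma(y(x)))=x_n$ there. Thus $\sigma\circ y$ is constant on no subinterval, and the selection has a discontinuity on the segment. Its discontinuity set therefore projects onto $(-1,1)^{n-\kappa}$, which proves the claim.

**Example 3.8** (Failure of lower semicontinuity for linear objectives) Let $q<n+m$ and $k:=\min\{m,q\}$, so that $\kappa=q-k+1\le n$. Take $X=\mathbb R^n$ and $C_x=[-1,1]^m$. With $e_1,\dots,e_q$ the standard basis of $\mathbb R^q$ and $\mathbf 1$ its sum, put

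$$f(x,y):=\sum_{i<k}y_i(e_{\kappa+i}-e_1)+y_k\sum_{j\le\kappa}x_je_j+\sum_{i>k}y_i\mathbf 1.$$

Let $A$ be small. All weak Pareto solutions lie in the face $\Phi:=\{y\in C_x\mid y_i=-1\text{ for }i>k\}$. Denote its center by $y^0$.

Let $V_A$ be the span of the first $k-1$ columns of the matrix of $f^A(x,\cdot)$, and let $c(x)$ be its $k$th column. The space $V_A$ is complementary to $\mathbb R^\kappa\times\{0\}$. It is orthogonal to a positive vector $\alpha$, namely the projection of $\mathbf 1$ onto $V_A^\perp$. Hence

$$\Lambda_A:=\{x\mid c(x)\in V_A\}$$

is an affine subspace of dimension $n-\kappa$ that passes close to the origin. For $x\in\Lambda_A$ we have $M_A(x,\alpha)=\Phi$, so $y^0$ is a proper Pareto solution.

Arbitrarily near such an $x$ there are points $x'$ with $c(x')\in V_A+\delta\mathbf 1$ for some $\delta>0$. At $x'$, some direction parallel to $\Phi$ improves all objectives. So $S_A(x')$ lies in the relative boundary of $\Phi$, and

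$$\operatorname{dist}(y^0,S_A(x'))\ge1.\tag{3.7}$$

Thus $E_A$ is lower semicontinuous at no point of $\Lambda_A$.

If $q\le m$, then $\Lambda_A$ is a hyperplane, outside which the first $q$ columns are linearly independent. In that case (3.7) holds for every $x'\notin\Lambda_A$.

## 4 Approximation and existence for multiobjective bilevel optimization

Let $\Omega:=\{x\mid G_k(x)\le0,\ k=1,\dots,l\}$ be a nonempty subset of $X$, and let $F=(F_1,\dots,F_p)$ be continuous.

Discretization methods for (P) solve the lower-level problem at selected points $x$; see Eichfelder (2010). They can miss feasible pairs that occur only at exceptional parameters. We examine this for the version of (P) in which the follower chooses proper Pareto solutions. For $\Omega_0\subset\Omega$, let $\Gamma_A(\Omega_0)$ be the set of proper Pareto pairs $(x,y)$ with $x\in\Omega_0$.

**Theorem 4.1**

(i) *Assume (H) and $q\ge m+1$. For almost every $A$, every dense subset $\Omega_0$ of $\Omega$ satisfies $\Gamma_A(\Omega)\subset\operatorname{cl}\Gamma_A(\Omega_0)$. Consequently, $\operatorname{cl}F(\Gamma_A(\Omega_0))=\operatorname{cl}F(\Gamma_A(\Omega))$ for every continuous $F$.*

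(ii) *If $q\le m$, there is a problem satisfying (H), with data affine in $y$, for which this inclusion fails for every small $A$ and some relatively open dense subset $\Omega_0$.*

*Proof* For (ii), use Example 3.8 with $\Omega=[-1,1]^n$ and $\Omega_0=\Omega\setminus\Lambda_A$.

For (i), let $V$ belong to a countable base of the topology of $\Omega\times\mathbb R^m$. Let $\mathcal O_V$ be the interior of the set of matrices for which $V$ contains a pair that is both strict and proper. We show that almost every $A$ with $\Gamma_A(\Omega)\cap V\ne\emptyset$ belongs to $\mathcal O_V$.

Let $(x,y)\in V$ with $y\in M_A(x,\alpha)$ and $\sum_j\alpha_j=1$. There are $\zeta_j\in\partial_yf_j^A(x,y)$ and a normal $\nu$ to $C_x$ at $y$ such that $\sum_j\alpha_j\zeta_j+\nu=0$. The matrix $\Xi$ with rows $\zeta_j+\nu$ has its range in $\alpha^\perp$, and

$$f^A(x,z)-f^A(x,y)\ge\Xi(z-y)\qquad(z\in C_x).\tag{4.1}$$

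Since $\dim\alpha^\perp=q-1\ge m$, there is a linear map $B_0:\mathbb R^m\to\alpha^\perp$ that sends $\ker\Xi$ injectively onto a subspace meeting the range of $\Xi$ only at $0$. We claim that, for all $B$ near $B_0$ and all small $\delta>0$,

$$(\Xi+\delta B)v\le0\quad\Longrightarrow\quad v=0.\tag{4.2}$$

Otherwise there are $B_k\to B_0$, $\delta_k\downarrow0$ and $v_k\ne0$ violating (4.2). Write $v_k=v_k'+\delta_kv_k''$ with $v_k'\in\ker\Xi$ and $v_k''\perp\ker\Xi$, and normalize so that $\|v_k'\|+\|v_k''\|=1$. Dividing by $\delta_k$ and passing to a subsequential limit gives $\Xi v''+B_0v'\le0$. This vector lies in $\alpha^\perp$, so it is zero. The choice of $B_0$ forces $v'=v''=0$, a contradiction.

By (4.1) and (4.2), the pair $(x,y)$ is strict for $A+\delta B$. By Stiemke's theorem of the alternative, (4.2) also gives a positive vector in the left kernel of $\Xi+\delta B$. So the pair is proper, again by (4.1).

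Thus $\mathcal O_V$ contains all the matrices $A+\delta B$, with $B$ in a fixed open ball and $\delta$ small. Hence $A$ is not a density point of the closed complement of $\mathcal O_V$. By Lebesgue's density theorem, such matrices outside $\mathcal O_V$ form a null set.

Taking the union over $V$, we conclude that for almost every $A$ the strict proper pairs are dense in $\Gamma_A(\Omega)$. By Proposition 3.1, each of them lies in $\operatorname{cl}\Gamma_A(\Omega_0)$. □

A cautious leader solves the pessimistic problem

$$V\text{-}\min_{x\in\Omega}\Big(\sup_{y\in E_A(x)}F_1(x,y),\ \dots,\ \sup_{y\in E_A(x)}F_p(x,y)\Big).\tag{4.3}$$

Lower semicontinuity of the solution map is the classical hypothesis for existence in such problems (Lucchetti et al. 1987; Dempe 2002). Theorem 3.2 supplies it from a count of dimensions.

**Theorem 4.2**

(i) *Assume (H) and $q\ge n+m$. For almost every $A$, problem (4.3) has a Pareto solution for every nonempty compact $\Omega\subset X$ and every continuous $F$.*

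(ii) *If $q<n+m$, there is a problem satisfying (H), with data affine in $y$ and $\Omega=[-1,1]^n$, such that for every small $A$ some scalar Lipschitz objective $F$ leaves (4.3) without a solution.*

*Proof* (i) By Theorem 3.2(i), $E_A$ is lower semicontinuous on $X$. So each objective in (4.3) is finite and lower semicontinuous. A minimizer of their sum on $\Omega$ is a Pareto solution.

(ii) In Example 3.8, choose $x^0\in\Lambda_A\cap\operatorname{int}\Omega$ and put

$$F(x,y):=\|x-x^0\|+\max\{0,\ 1-\|y-y^0\|\}.$$

The objective of (4.3) equals $1$ at $x^0$ and is positive elsewhere. By (3.7), its infimum is $0$. □

**Remark 4.3** Lower semicontinuity cannot be extended to the weak Pareto map, however large $q$ is. For $f_1=xy$ and $f_2=\dots=f_q=y$ on $[-1,1]$, with $A$ small, one has $S_A(-a_1)=[-1,1]$ but $S_A(x)=\{-1\}$ for $x>-a_1$. We do not claim that the Hölder exponent in Theorem 3.2(iii) is optimal, and we have not determined the least order of differentiability at which the threshold drops to $n+1$.
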